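# Spurious Minima of Simultaneous Modal Approximation: When Does Dictionary Refinement Need an Initial Grid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid methods for multidimensional ($R$-D) modal retrieval start from a frequency grid whose size grows with the record, because a coarser search can lock onto a sidelobe. We ask whether this obstruction survives when frequency and damping are refined together, and answer the question for the noiseless least-squares fit of $F$ modes to $L$ signals of length $M$. For one tone there is no spurious minimum, and a damped tone is recovered from any single starting atom. For any number of undamped tones, however close, the error decreases monotonically along an explicit path from every undamped guess to the solution. If growing atoms are allowed and $L\ge F$, spurious minima are absent for all signals if and only if $F=1$ or $M\le F+2$. For $L=1$ the condition is $F=1$ or $M\le 2F+1$. If growing atoms are excluded and $L(M-F)\ge F-1$, it is $F=1$.

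## I. Introduction

Sums of damped $R$-D exponentials are a standard model in spectroscopy and array processing. Sahnoun, Djermoune, Brie and Comon [1] estimate their modes by solving a simultaneous sparse approximation problem in each dimension, with a dictionary that is refined around the selected atoms. The frequency is refined first and the damping factor second. For one tone, their two convergence conditions are very unequal. Two initial atoms suffice for the damping factor, whereas the sidelobes of the Fejér kernel call for an initial frequency spacing below $2/M$. This suggests asking whether the sidelobes are an obstacle only because the two parameters are searched separately.

Finite-record guarantees in the literature mostly keep the atoms undamped. The analyses of least squares in [2], [3] describe a neighborhood of the solution. Gradient-MUSIC [4] converges globally for separated frequencies, after scanning a grid of spacing of order $1/M$. Hayes, Saitis and Fazekas [5] found experimentally that gradient descent reaches the right frequency when the mode may pass through the unit disc. They left the local minima for several tones to future study. The related Hankel approximation problem is known to be multiextremal in general [6].

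More is known about output-error identification of stable systems from infinite records. There are no false minima for a first-order denominator, or for a white input and a numerator of full degree [7], [8]. A positive-real condition on the ratio of the true and fitted denominators gives a descent direction [8], [9], and we borrow this idea in Section III. As will be seen, unimodality for infinite records does not carry over to finite ones.

Our aim is to determine the finite sizes for which no spurious minimum can occur. The contributions are as follows.

1. For undamped signals, no undamped guess is separated from the solution by a barrier. No condition on separation, amplitudes or length is needed.
2. For one tone, there is no spurious minimum in the unit disc or in the whole plane. Inside the disc, this is the finite-record counterpart of the first-order result of [7]. It yields a refinement scheme without an initial grid.
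3. For several tones, we obtain the following exact thresholds, which are the main result. To our knowledge, no such classification was known.

| Dictionary | Columns | No spurious minimum for any signal, if and only if |
|---|---|---|
| growing atoms allowed | $L\ge F$ | $F=1$ or $M\le F+2$ |
| growing atoms allowed | $L=1$ | $F=1$ or $M\le 2F+1$ |
| growing atoms excluded | $L(M-F)\ge F-1$ | $F=1$ |

Section II states the problem and Section III constructs descent paths. Sections IV and V treat one and several tones. Section VI gives an explicit example and Section VII concludes. The longer proofs are in the appendices.

## II. Notation and Problem Statement

### A. Notation

The imaginary unit is $j$, and $\mathcal P_k$ is the space of complex polynomials of degree at most $k$. Integrals are means over the unit circle $\mathbb T$. We write $\langle u,v\rangle=\int u\bar v$ and, for a weight $w\ge0$, $\|u\|_w^2=\int|u|^2w$.

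A vector $\mathbf y\in\mathbb C^M$ acts on $v=\sum_m v_mz^m\in\mathcal P_{M-1}$ by $\mathbf y(v)=\sum_m y_mv_m$. Thus the atom $\mathbf a(b)=[1,b,\dots,b^{M-1}]^{\mathsf T}$ is evaluation at $b$.

### B. Problem Formulation

Each unfolding of a noiseless $R$-D modal signal has the form
$$\mathbf Y=[\mathbf y_1,\dots,\mathbf y_L]=[\mathbf a(a_1),\dots,\mathbf a(a_F)]\,\mathbf H .$$
Here $M$ is the size of the chosen dimension and $L$ is the product of the other sizes. Throughout, $n=M-F\ge1$.

As in [10], we encode $F$ selected modes as the roots of a nonzero $q\in\mathcal P_F$, defined up to scale and called a *support*. Missing roots lie at infinity. The space
$$\mathcal B_q=\{\mathbf x\in\mathbb C^M:\ \mathbf x(qv)=0\ \text{ for all } v\in\mathcal P_{n-1}\}$$
has dimension $F$ and depends smoothly on $q$. For distinct roots it is the span of the selected atoms. The simultaneous approximation error is
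$$J(q)=\sum_{l=1}^L\operatorname{dist}(\mathbf y_l,\mathcal B_q)^2=\sum_{l=1}^L\ \max_{0\ne v\in\mathcal P_{n-1}}\frac{|\mathbf y_l(qv)|^2}{\|qv\|^2}.\tag{1}$$
White noise adds only a constant to its expectation. We write $J_w$ for the last expression with $\|qv\|_w$ in place of $\|qv\|$.

An *$F$-tone signal* is any $\mathbf Y$ whose columns lie in some $\mathcal B_p$, so that $J(p)=0$. It is *regular* if it has $F$ distinct modes with $0<|a_f|<1$, and $\mathbf H$ has full rank and no zero row.

The *free dictionary* admits all supports. The *damped dictionary* admits those whose roots lie in the closed unit disc, which is the sign constraint on damping factors used in [1]. With the damped dictionary, $p$ is assumed admissible too.

A *spurious minimum* is a local minimizer of $J$ among admissible supports, with $J>0$. A *trap* is a compact set $K$ of admissible supports such that
$$0<\min_K J<\min_{\partial K}J,$$
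where the boundary is relative to the admissible set. Every trap contains a spurious minimum, and every strict spurious minimum lies in arbitrarily small traps. A trap persists under small changes of the data or the weight, and hence under weak noise.

## III. Descent Paths in the Frequency–Damping Plane

Let the columns of $\mathbf Y$ lie in $\mathcal B_p$, and let $J(q)>0$. Choose a basis $v_1,\dots,v_n$ of $\mathcal P_{n-1}$ such that the $qv_i$ are orthonormal. Put
$$C_{ik}=\langle pv_k,qv_i\rangle,\qquad D_{ik}=\langle pv_k,pv_i\rangle,\qquad \mathbf W=\sum_l\mathbf h_l\mathbf h_l^{\mathsf H},$$
where $\mathbf h_l$ has entries $\overline{\mathbf y_l(qv_i)}$. Then $\mathbf D\succ0$ and $\operatorname{tr}\mathbf W=J(q)$.

**Lemma 1.** For all $t\in\mathbb C$,
$$J(q+tp)=\operatorname{tr}\big[\mathbf W\,\boldsymbol\Gamma(t)^{-1}\big],\qquad \boldsymbol\Gamma(t)=\mathbf I+t\mathbf C+\bar t\mathbf C^{\mathsf H}+|t|^2\mathbf D.\tag{2}$$

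*Proof.* Let $v=\sum_k\xi_kv_k$. Since $\mathbf y_l(pv)=0$, we have $\mathbf y_l((q+tp)v)=\mathbf h_l^{\mathsf H}\boldsymbol\xi$. Also $\|(q+tp)v\|^2=\boldsymbol\xi^{\mathsf H}\boldsymbol\Gamma(t)\boldsymbol\xi$. Now maximize over $\boldsymbol\xi$ in (1). ∎

**Theorem 1.** If $\operatorname{Re}(p\bar q)\ge0$ on $\mathbb T$, then $J(q+tp)$ decreases strictly to $0$ as $t$ goes from $0$ to $+\infty$. Its derivative at $t=0$ is negative unless $\operatorname{Re}(p\bar q)\equiv0$.

*Proof.* The matrix $\mathbf C+\mathbf C^{\mathsf H}$ represents the form $2\int|v|^2\operatorname{Re}(p\bar q)$. It is positive semidefinite, and definite unless $\operatorname{Re}(p\bar q)\equiv0$. The derivative of (2) for real $t$ is
$$-\operatorname{tr}\big[\mathbf W\boldsymbol\Gamma^{-1}(\mathbf C+\mathbf C^{\mathsf H}+2t\mathbf D)\boldsymbol\Gamma^{-1}\big],$$
and $\boldsymbol\Gamma(t)\succeq t^2\mathbf D$. Both claims follow. ∎

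**Corollary 1.** Suppose that all true modes and all selected modes are undamped, and that $J(q)>0$. Then, in the free dictionary, $J$ decreases strictly to zero along a path that leaves $q$ with negative second derivative.

*Proof.* We have $e^{j\theta}-e^{j\phi}=2je^{j(\theta+\phi)/2}\sin\frac{\theta-\phi}2$. Hence $p\bar q$ is a constant times a real function on $\mathbb T$. Scale $p$ so that $p\bar q$ is purely imaginary. Then $J(q+tp)=\operatorname{tr}[\mathbf W(\mathbf I+t^2\mathbf D)^{-1}]$ for real $t$. ∎

Every false minimum of undamped least squares therefore ceases to be a minimum once the damping factors are released. The path depends on $p$, so this is a statement about the criterion and not an algorithm.

## IV. Single $R$-D Mode Case

Let $F=1$ and let $a$ be the true mode. Then $J(z-b)=\|\mathbf Y\|^2(1-S(b))$, with
$$S(b)=\frac{|\varphi(\bar ab)|^2}{\varphi(|a|^2)\,\varphi(|b|^2)},\qquad \varphi(x)=1+x+\dots+x^{M-1}.$$
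The selection score of the greedy algorithm in [1] is proportional to $\sqrt S$.

### A. Absence of Spurious Minima

Put $\mu(x)=x\varphi'(x)/\varphi(x)$ and $V(x)=x\mu'(x)$. Let $\omega$ run over the $M$th roots of unity other than $1$. Then $\mu(x)=\sum_\omega x/(x-\omega)$, which gives
$$M-1-2\operatorname{Re}\mu(x)=\sum_\omega\frac{1-|x|^2}{|\omega-x|^2},\qquad |V(x)|\le\sum_\omega\frac{|x|}{|\omega-x|^2}.\tag{3}$$
The operator $(x\partial_x)^2-Mx\partial_x$ annihilates $(1-x)\varphi(x)=1-x^M$. For $x^M\ne1$ this reads
$$V=\mu(M-\mu)-(M-1-2\mu)\frac{x}{1-x}.\tag{4}$$

**Theorem 2.** For $F=1$, neither dictionary has a spurious minimum. If $|a|\le1$, then $S$ has no stationary point $b\ne a$ in the open unit disc.

*Proof.* First let $|a|,|b|\le1$ and $b\ne a$. Put $\gamma=1-\bar ab\neq0$, $p=\gamma(z-a)$ and $q=z-b$. On $\mathbb T$,
$$2\operatorname{Re}(p\bar q)=(1-|a|^2)|z-b|^2+(1-|b|^2)|z-a|^2\ge0,$$
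and this is not identically zero if $|b|<1$. The root of $q+tp$ is $(b+t\gamma a)/(1+t\gamma)$. It lies in the open disc for $t>0$, because
$$|1+t\gamma|^2-|b+t\gamma a|^2=1-|b|^2+2t|\gamma|^2+t^2|\gamma|^2(1-|a|^2).$$
Theorem 1 now proves the claims about the disc.

The score is invariant under $(a,b)\mapsto(1/\bar a,1/\bar b)$. For the free dictionary it therefore remains to exclude a local maximum of $S$ with $|b|<1<|a|$. If $a=\infty$, then $S=|b|^{2M-2}/\varphi(|b|^2)$ increases strictly with $|b|$. If $a$ is finite, the gradient at $b=0$ is nonzero.

Otherwise put $x=\bar ab$ and $\rho=|b|^2\in(0,1)$, so that $|x|^2>\rho$. At a local maximum $\varphi(x)\ne0$, and
$$\log\frac{S(be^\delta)}{S(b)}=2\operatorname{Re}\big[(\mu(x)-\mu(\rho))\delta\big]+\operatorname{Re}\big[(V(x)-V(\rho))\delta^2\big]-V(\rho)|\delta|^2+O(|\delta|^3).\tag{5}$$
Hence $\mu(x)=\mu(\rho)$ and $|V(x)-V(\rho)|\le V(\rho)$.

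By (3), $\Delta=M-1-2\mu(\rho)$ is positive, so $x\ne1$. Also by (3), $V(\rho)\le\rho\Delta/(1-\rho^2)$. On the other hand,
$$|x-\rho|^2-\rho|1-x|^2=(1-\rho)(|x|^2-\rho)>0,$$
so (4) gives
$$|V(x)-V(\rho)|=\frac{\Delta\,|x-\rho|}{|1-x|(1-\rho)}>\frac{\Delta\sqrt\rho}{1-\rho}>V(\rho).$$
This is a contradiction. ∎

The joint score of a single $R$-D tone is a product of $R$ such functions, and it vanishes on no open set. It therefore has no spurious maximum either.

### B. Refinement Without an Initial Grid

We apply compass search [11] to the score. Start from any $b$ in the closed disc and any step $h>0$. Add to the dictionary those of the four modes $b\pm h$, $b\pm jh$ that lie in the closed disc. Move to the best one if it strictly improves the score. Otherwise halve $h$, and repeat.

**Corollary 2.** If $|a|<1$, the selected mode converges to $a$, for every $M\ge2$ and every starting atom.

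*Proof.* For fixed $h$ only finitely many modes can be reached, so $h\to0$. Let $b_\ell$ be the modes at which $h$ is halved, and suppose that they have a limit point $b_*\ne a$.

If $|b_*|<1$, the gradient at $b_*$ is nonzero by Theorem 2, so some $d\in\{\pm1,\pm j\}$ is a strict ascent direction.

If $|b_*|=1$, the outward derivative of $\log S$ is $2\operatorname{Re}\mu(\bar ab_*)-(M-1)$, which is negative by (3). The directions that are both strictly inward and strictly ascending then form an open sector wider than $\pi/2$. This sector contains some $d\in\{\pm1,\pm j\}$.

In both cases, $b_\ell+hd$ is admissible and improves the score when $b_\ell$ is near $b_*$ and $h$ is small. This contradicts the halving rule, so $b_\ell\to a$. The scores increase to $1$, a value attained only at $a$, so the whole sequence converges. ∎

## V. Multiple Modes Case

### A. From a Few Tones to Many

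Strong tones hold the atoms that fit them in place, and act on the remaining atoms as a weight. The following lemma makes this precise for either dictionary.

Let $F=F_0+k$, and let $c_1,\dots,c_k$ be distinct points of the open disc. Split their indices into possibly empty sets $I_1,\dots,I_L$, with $|I_l|\le n$ and $n_0=n-|I_1|\ge1$. Put
$$\psi=\prod_{i=1}^k(z-c_i),\qquad \psi_1=\prod_{i\in I_1}(z-c_i),\qquad w=|\psi\psi_1|^2 .$$

**Lemma 2.** Let $\mathbf y_0=\sum_{f=1}^{F_0}\gamma_f\mathbf a(a_f)$ have length $F_0+n_0$, with $\psi(a_f)\ne0$. Suppose that its criterion $J_w$ of order $F_0$ has a trap $K$, and that no member of $K$ vanishes at any $c_i$. Define vectors of length $M$ by
$$\mathbf y=\sum_f\frac{\gamma_f\,\mathbf a(a_f)}{(\psi\psi_1)(a_f)},\qquad \mathbf y_l=1_{\{l=1\}}\,\mathbf y+s\sum_{i\in I_l}\mathbf a(c_i).$$
For large $s$, this $F$-tone signal has a trap. Each support in it has a factor in $K$ and $k$ further roots within $O(1/s)$ of the $c_i$.

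*Proof.* Use the local coordinates $q=q_0\prod_i(z-c_i-u_i/s)$, with $q_0\in K$ and $\mathbf u$ in a closed ball $B\subset\mathbb C^k$. As $s\to\infty$, we have $s\,q(c_i)\to-u_i\psi'(c_i)q_0(c_i)$. So $J$ converges uniformly on $B\times K$ to
$$J_\infty=\sum_l\max_{0\ne v\in\mathcal P_{n-1}}\frac{\big|1_{\{l=1\}}\mathbf y(\psi q_0v)-\sum_{i\in I_l}u_i\psi'(c_i)q_0(c_i)v(c_i)\big|^2}{\|\psi q_0v\|^2}.$$
Evaluations at $n$ or fewer points are independent on $\mathcal P_{n-1}$. Thus $J_\infty$ is a strictly convex quadratic function of $\mathbf u$, uniformly in $q_0\in K$.

Its minimum over $\mathbf u$ is the squared norm of $v\mapsto\mathbf y(\psi q_0v)$ restricted to the common kernel $\psi_1\mathcal P_{n_0-1}$ of the evaluations indexed by $I_1$. This equals $J_w(q_0)$. For a large enough ball, $B\times K$ is therefore a trap for $J_\infty$, and so for $J$ when $s$ is large. ∎

### B. The Free Dictionary

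**Theorem 3.** Let $F\ge2$. In the free dictionary, no $F$-tone signal has a spurious minimum if one of the following holds:

- (a) $n\le2$;
- (b) $Ln\le F$;
- (c) $L=1$ and $n=F+1$.

If $n\ge3$ and $Ln\ge F+2$, some regular $F$-tone signal has a trap.

*Proof.* See Appendices A and B. ∎

**Corollary 3.** For $L\ge F$, the free dictionary has no spurious minimum for any $F$-tone signal if and only if $F=1$ or $M\le F+2$. For $L=1$, this holds if and only if $F=1$ or $M\le2F+1$. Both statements remain true if only regular signals are considered.

*Proof.* Combine Theorems 2 and 3. If $L\ge F\ge2$ and $n\ge3$, then $Ln\ge F+2$. If $L=1$, cases (b) and (c) cover exactly $n\le F+1$. ∎

### C. The Damped Dictionary

The traps constructed for Theorem 3 contain one growing atom. Excluding such atoms does not help, and it creates traps even in the shortest records.

**Theorem 4.** If $F\ge2$ and $Ln\ge F-1$, some regular $F$-tone signal has a trap in the damped dictionary.

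*Proof.* See Appendix C. ∎

The traps of Theorems 3 and 4 also occur for unfoldings of true $R$-D modal tensors, provided another dimension has at least $F$ samples. To see this, take $I_1=\emptyset$ in Lemma 2 and give each $c_i$ its own column. Attach distinct Fourier vectors of that other dimension to the nonzero columns, and a common atom in each remaining dimension. The unfolding has the same $\mathbf Y\mathbf Y^{\mathsf H}$ up to scale, and hence the same traps.

## VI. An Explicit Example

Traps can also lie strictly inside the disc, for arbitrarily long records. Let $F=5$, $L\ge2$ and $M=4\ell+2\ge10$. Take $\psi=1+z+z^2+z^3$ and the staircase $y_m=\lfloor(m-2)/4\rfloor$:
$$\mathbf y=[-1,-1,0,0,0,0,1,1,1,1,\dots]^{\mathsf T}.$$
Since $\mathbf y(\psi z^m)=m-2$, we have $\mathbf y\in\mathcal B_{\psi(z-1)^2}$.

We claim that $q_0=z^2$ is a strict spurious minimum of $\operatorname{dist}(\mathbf y,\mathcal B_{\psi q_0})^2$. Put $\mathbf x=[-1,-1,0,\dots,0]^{\mathsf T}$ and $\mathbf e=\mathbf y-\mathbf x$. Then $\mathbf e^{\mathsf H}\mathbf x=0$, and $\sum_me_mz^m=z^6\psi g$ for a nonzero polynomial $g$.

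Let $\mathbf x'$ be the projection of $\mathbf y$ on $\mathcal B_{\psi(z^2+\delta)}$, where $\delta=\delta_0+\delta_1z$. As $z^2+\delta$ divides $z^6+\delta^3$, we have $\mathbf e^{\mathsf H}\mathbf x'=-\mathbf x'(\psi g\delta^3)$. Hence
$$\|\mathbf y-\mathbf x'\|^2=\|\mathbf e\|^2+\|\mathbf x-\mathbf x'\|^2+O(\|\delta\|^3).$$
The values of $\mathbf x-\mathbf x'$ on $\psi(z^2+\delta)$ and $z\psi(z^2+\delta)$ are $-2\delta_0-\delta_1$ and $-\delta_0$. So $\|\mathbf x-\mathbf x'\|$ is at least a positive constant times $\|\delta\|$. Since $\mathbf x'=\mathbf x$ at $\delta=0$, the claim follows.

The function just studied is $J_w$ for $w=|\psi|^2$ and the signal $(m-2)_m$. Move the roots of $\psi$ slightly into the disc, and replace the double mode $1$ by two nearby modes inside the disc. The trap persists. Lemma 2, with $I_2=\{1,2,3\}$, then gives a five-tone signal with a trap in which all true and all fitted modes are strictly damped. The signal depends on $M$.

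## VII. Conclusion

For one damped tone, the initial frequency grid becomes unnecessary when frequency and damping are refined together. For several undamped tones, releasing the damping factors removes every undamped false minimum. In general, however, other minima appear from $M=F+3$ onward when $L\ge F$, and from $M=2F+2$ onward when $L=1$. With the usual sign constraint on the damping factors they appear earlier still. Local refinement of several tones thus needs an initialization, such as the subspace step of [1].

These are worst-case results, and they do not say how often traps occur. Theorem 3 leaves undecided only the sizes with $L\ge2$, $n\ge3$ and $Ln=F+1$, all of which have $F\ge3L-1$.

## Appendix A: Proof of Theorem 3, Absence of Spurious Minima

Suppose that $q$ is a spurious minimum.

### Case (a)

For $n=1$, the scalar $\boldsymbol\Gamma(t)$ in (2) is strictly convex. It has no local maximum, which is a contradiction.

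For $n=2$, scale $\mathbf Y$ so that $J(q)=1$. Obtain $v_1,v_2$ by Gram–Schmidt from $1+z$ and $j(1-z)$. Each $v_k\bar v_i$ is then real on $\mathbb T$. So $\mathbf C=\mathbf C^{\mathsf T}$, and $\mathbf D$ and $\boldsymbol\Gamma(t)$ are real symmetric. Bessel's inequality gives $\mathbf D\succeq\mathbf C^{\mathsf H}\mathbf C$, and conjugation gives $\mathbf D\succeq\mathbf C\mathbf C^{\mathsf H}$.

Only $\operatorname{Re}\mathbf W$ matters in (2). Let $(\lambda_i,\mathbf o_i)$ be its real orthonormal eigenpairs, and put $\mathbf u=\sqrt{\lambda_1}\,\mathbf o_1+j\sqrt{\lambda_2}\,\mathbf o_2$. Then $\|\mathbf u\|=1$ and $J(q+tp)=\mathbf u^{\mathsf H}\boldsymbol\Gamma(t)^{-1}\mathbf u$. Expanding,
$$J(q+tp)=1-2\operatorname{Re}(t\,\mathbf u^{\mathsf H}\mathbf C\mathbf u)+2\operatorname{Re}(t^2\mathbf u^{\mathsf H}\mathbf C^2\mathbf u)+h|t|^2+O(|t|^3),$$
where $h=\|\mathbf C\mathbf u\|^2+\|\mathbf C^{\mathsf H}\mathbf u\|^2-\mathbf u^{\mathsf H}\mathbf D\mathbf u$. Minimality forces $\mathbf u^{\mathsf H}\mathbf C\mathbf u=0$ and $h\ge2|\mathbf u^{\mathsf H}\mathbf C^2\mathbf u|$.

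The vectors $\mathbf C\mathbf u$ and $\mathbf C^{\mathsf H}\mathbf u$ both lie in the complex line $\mathbf u^\perp$. With the two lower bounds on $\mathbf D$, this gives
$$h\le\min\big(\|\mathbf C\mathbf u\|^2,\|\mathbf C^{\mathsf H}\mathbf u\|^2\big)\le\|\mathbf C\mathbf u\|\,\|\mathbf C^{\mathsf H}\mathbf u\|=|\mathbf u^{\mathsf H}\mathbf C^2\mathbf u|.$$
So all second-order terms vanish. Consequently
$$\big(J(q+tp)-1\big)\det\boldsymbol\Gamma=\mathbf u^{\mathsf H}(\operatorname{adj}\boldsymbol\Gamma)\mathbf u-\det\boldsymbol\Gamma$$
is $O(|t|^3)$. It is a polynomial of degree at most two in each of $t$ and $\bar t$. Its mean over $|t|=\varepsilon$ is therefore $-\varepsilon^4\det\mathbf D<0$, which contradicts minimality.

### Cases (b) and (c)

Let $\mathbf x_l$ be the projection of $\mathbf y_l$ on $\mathcal B_q$, and put $\mathbf e_l=\mathbf y_l-\mathbf x_l$. Since $\mathbf e_l\perp\mathcal B_q$, there are $g_l\in\mathcal P_{n-1}$, not all zero, such that
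$$\mathbf e_l(v)=\langle v,qg_l\rangle,\qquad \mathbf e_l^{\mathsf H}\mathbf x=\mathbf x(qg_l)\qquad\text{for all } v \text{ and } \mathbf x.$$
Let $\mathcal T$ send $\delta\in\mathcal P_F$ to the $L$ functionals $v\mapsto\mathbf x_l(\delta v)$ on $\mathcal P_{n-1}$.

*Step 1: $\ker\mathcal T=\mathbb Cq$.* Suppose that $\mathcal T\delta=0$ with $\delta\notin\mathbb Cq$. Then every $\mathbf x_l$ lies in $\mathcal B_{q+t\delta}$, so $J(q+t\delta)\le J(q)$. For small $t$ equality holds, so the $\mathbf x_l$ are still the projections, and $q+t\delta$ divides every $qg_l$. The nonconstant rational function $q/\delta$ takes every value on the Riemann sphere, so these divisors have infinitely many distinct roots in total. Thus every $g_l$ vanishes, a contradiction.

*Step 2: first order.* Given $\delta\in\mathcal P_F$, let $\mathbf x_l'$ and $\mathbf x_l''$ be the vectors of least norm satisfying
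$$\mathbf x_l'(qv)=-\mathbf x_l(\delta v),\qquad \mathbf x_l''(qv)=-\mathbf x_l'(\delta v)\qquad(v\in\mathcal P_{n-1}).$$
By (1), $\mathbf x_l+t\mathbf x_l'+t^2\mathbf x_l''$ is within $O(|t|^3)$ of $\mathcal B_{q+t\delta}$. Hence
$$J(q+t\delta)\le J(q)+\sum_l\Big(2\operatorname{Re}\big[t\,\mathbf x_l(\delta g_l)+t^2\mathbf x_l'(\delta g_l)\big]+|t|^2\|\mathbf x_l'\|^2\Big)+O(|t|^3).\tag{6}$$
It follows that $\sum_l\mathbf x_l(\delta g_l)=0$ for all $\delta$, so $\mathcal T$ is not onto. Its rank is $F$ by Step 1. Therefore $Ln>F$, which settles (b).

*Step 3: second order.* In case (c), drop the index $l$. Now $\mathcal P_{n-1}=\mathcal P_F$, so Step 2 says that $g\in\ker\mathcal T$. After rescaling $q$ we may assume $g=q$. Then $\mathbf x'(\delta g)=-\mathbf x(\delta^2)$, and (6) requires
$$2|\mathbf x(\delta^2)|\le\|\mathbf x'\|^2=\max_{0\ne v\in\mathcal P_F}\frac{|\mathbf x(\delta v)|^2}{\|qv\|^2}.\tag{7}$$

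Equip $\mathcal P_F$ with the inner product $\langle qu,qv\rangle$. By Takagi's theorem [12], every complex symmetric bilinear form is diagonal, with nonnegative entries, in some orthonormal basis. Apply this to $\mathbf x(uv)$. By Step 1, we obtain a basis $u_0\propto q,u_1,\dots,u_F$ with diagonal entries $s_0=0$ and $s_1,\dots,s_F>0$. Taking $\delta=u_i$ in (7) gives $s_i\ge2$ for $i\ge1$.

The true support $p$ is orthogonal to $u_0$, because $\langle pq,q^2\rangle=\mathbf y(pq)-\mathbf x(pq)=0$. Hence
$$\max_{0\ne v\in\mathcal P_F}\frac{|\mathbf x(pv)|}{\|qv\|}\ge2\|pq\|.$$
But $\mathbf y(pv)=0$, so the Cauchy–Schwarz inequality gives
$$|\mathbf x(pv)|=|\mathbf e(pv)|=\Big|\int pv\,\bar q^{\,2}\Big|\le\|pq\|\,\|qv\|.$$
This contradiction settles (c). ∎

## Appendix B: Proof of Theorem 3, Existence of Traps

We first construct a trap for one tone under a weight.

**Lemma 3.** Let $N\ge3$ and $\kappa\in\{1,2\}$. There are distinct $a,c$ in the open disc such that, for $w=|z-c|^{2\kappa}$, the order-one criterion $J_w$ of $\mathbf a(a)\in\mathbb C^{N+1}$ has a trap outside the closed disc.

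*Proof.* Let $G_{ik}=\int z^{i-k}w$ for $0\le i,k\le N$. Write the selected mode as $1/\bar\zeta$, with atom $\mathbf b$ given by $\mathbf b^{\mathsf H}=[\zeta^N,\dots,\zeta,1]$. Then
$$J_w=\mathbf a(a)^{\mathsf H}\mathbf G^{-1}\mathbf a(a)-\frac{|\Psi|^2}{\mathbf b^{\mathsf H}\mathbf G^{-1}\mathbf b},\qquad \Psi(\zeta,c,a)=\sum_{i,k}\zeta^{N-i}(\mathbf G^{-1})_{ik}\,a^k.$$
Where $\Psi\ne0$, put $\Lambda=\log|\Psi|^2-\log(\mathbf b^{\mathsf H}\mathbf G^{-1}\mathbf b)$. The first term is harmonic in $\zeta$. The vector $\mathbf b$ and its derivative are independent, so the strict Cauchy–Schwarz inequality gives $\partial_\zeta\partial_{\bar\zeta}\Lambda<0$. It thus suffices to find $(\zeta,c,a)$ in the open unit polydisc with
$$\partial_\zeta\Lambda=\partial_\zeta^2\Lambda=0.\tag{8}$$
Indeed, $\zeta$ is then a strict local minimizer of $J_w$. The value is positive because $|1/\bar\zeta|>1>|a|$, and a small perturbation ensures $a\ne c$.

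*Scaling limit.* Replace $(\zeta,c,a)$ by $\eta(\zeta,c,a)$, with $\eta>0$. Then $\eta^{k-i}G_{ik}$ is the coefficient of $z^{k-i}$ in $(1-c/z)^\kappa(1-\eta^2\bar cz)^\kappa$. As $\eta\to0$, this matrix tends to a unit triangular Toeplitz matrix whose inverse has symbol $(1-c/z)^{-\kappa}$. Hence $\eta^{-N}\Psi(\eta\zeta,\eta c,\eta a)$ converges locally uniformly to
$$\Phi(\zeta,c,a)=\text{the coefficient of } t^N \text{ in }\frac1{(1-\zeta t)(1-ct)^\kappa(1-at)}.$$
This homogeneous polynomial is the quotient in the division of $\zeta^d$ by $(\zeta-c)^\kappa(\zeta-a)$, where $d=N+\kappa+1$. So
$$P(\zeta):=(\zeta-c)^\kappa(\zeta-a)\,\Phi=\zeta^d-\varrho(\zeta),\qquad\deg\varrho\le\kappa.$$

*No triple roots.* Suppose that $\Phi$, $\Phi_\zeta$ and $\Phi_{\zeta\zeta}$ all vanish at $(\zeta_0,c,a)$. The polynomial $\zeta P'-dP=d\varrho-\zeta\varrho'$ has degree at most $\kappa$, and it is divisible by $(\zeta-\zeta_0)^2(\zeta-c)^{\kappa-1}$. It is therefore zero. This forces $\varrho=0$, and so $\zeta_0=c=a=0$.

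*Solving (8).* Since $N\ge3$, the equations $\Phi_\zeta=0$ and $\Phi_{\zeta\zeta}=0$ define curves in the complex projective plane, and any two such curves meet. By the previous step, $\Phi\ne0$ at each common point. There are finitely many common points, since a common component would meet the curve $\Phi=0$.

Choose one of them and hold a nonzero coordinate fixed. As a holomorphic map of the other two coordinates, $(\partial_\zeta\log\Phi,\partial_\zeta^2\log\Phi)$ has an isolated zero there. Such a zero has positive topological degree [13, App. B]. Hence every continuous map that is uniformly close to this one on a small ball also has a zero in that ball.

After scaling, the first two $\zeta$-derivatives of $\log(\mathbf b^{\mathsf H}\mathbf G^{-1}\mathbf b)$ are $O(\eta)$. So the scaled derivatives in (8) converge uniformly on the ball to the map above. Thus (8) has a solution of size $O(\eta)$ for small $\eta$. ∎

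Now let $n\ge3$ and $Ln\ge F+2$. Then $F-1\le(n-3)+(L-1)n$. We can therefore split $k=F-1$ indices so that $|I_1|\le n-3$ and all $|I_l|\le n$.

Apply Lemma 3 with $N=n-|I_1|$, taking $\kappa=2$ if $1\in I_1$ and $\kappa=1$ otherwise. Set $c_1=c$, and choose $c_2,\dots,c_k$ near $0$, distinct from each other and from $a$ and $c$. On $\mathbb T$, the weight $|\psi\psi_1|^2$ is then close to $|z-c|^{2\kappa}$, so the trap persists. Lemma 2 with $F_0=1$ gives an $F$-tone signal with a trap, and a small perturbation makes it regular. ∎

## Appendix C: Proof of Theorem 4

First take $F=2$, $L=1$ and any $M\ge3$. We find a real $\mathbf y\in\mathcal B_{(z+1)^2}$ for which $(z-1)^2$ is a strict spurious minimum in the damped dictionary.

Put $\tau=m-(M-1)/2$. The first four monic orthogonal polynomials on the $M$ sample points are
$$1,\qquad\tau,\qquad\tau^2-\frac{M^2-1}{12},\qquad\tau^3-\frac{3M^2-7}{20}\,\tau.\tag{9}$$
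Their normalized versions satisfy $\tau\mathbf u_i=\beta_{i+1}\mathbf u_{i+1}+\beta_i\mathbf u_{i-1}$, with $\beta_0=0$ and $\beta_1,\beta_2,\beta_3>0$. For $M=3$ we set instead $\beta_3=0$ and $\mathbf u_3=\mathbf 0$. Write $\hat y_i=\mathbf u_i^{\mathsf T}\mathbf y$.

*Local expansion.* Let the selected modes be $e^{s\pm\lambda}$, with $s=-\sigma+j\theta$ and $\lambda=\alpha+j\omega$. They are admissible exactly when $|\alpha|\le\sigma$. The selected space is spanned by $e^{s\tau}\cosh\lambda\tau$ and $e^{s\tau}\lambda^{-1}\sinh\lambda\tau$, so $J$ is a smooth function of $(s,\lambda^2)$.

To first order, and modulo their span, $\mathbf u_0$ and $\mathbf u_1$ move by
$$\tfrac12\lambda^2\beta_1\beta_2\,\mathbf u_2\qquad\text{and}\qquad s\beta_2\,\mathbf u_2+\tfrac16\lambda^2\beta_2\beta_3\,\mathbf u_3 .$$
Let $\boldsymbol\Pi$ be the projector on this span. When $\sigma=\lambda=0$, the captured energy is
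$$\|\boldsymbol\Pi e^{-j\theta\tau}\mathbf y\|^2=\|\boldsymbol\Pi\mathbf y\|^2+\theta^2\big(\|\boldsymbol\Pi\tau\mathbf y\|^2-\mathbf y^{\mathsf T}\boldsymbol\Pi\tau^2\mathbf y\big)+O(\theta^4).$$
Using the recurrence and $|\alpha|\le\sigma$, we obtain on the admissible set
$$J=J\big((z-1)^2\big)+\beta_2\big(A_1\sigma+A_2\omega^2+A_3\theta^2\big)+o(\sigma+\omega^2+\theta^2),$$
where
$$A_1=2\hat y_1\hat y_2,\qquad A_2=\beta_1\hat y_0\hat y_2+\tfrac13\beta_3\hat y_1\hat y_3,\qquad A_3=\beta_2(\hat y_1^2-\hat y_2^2)+\beta_3\hat y_1\hat y_3-\beta_1\hat y_0\hat y_2.$$

*Choice of the signal.* The space $\mathcal B_{(z+1)^2}$ is spanned by $(-1)^{M-1-m}$ and $(-1)^{M-1-m}\tau$. One of these vectors, $\mathbf y^{\rm o}$, is odd in $\tau$, and the other, $\mathbf y^{\rm e}$, is even. The alternating sums telescope, and give the following inner products with the polynomials (9) of matching parity.

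| | $\mathbf y^{\rm e}$, degree 0 | $\mathbf y^{\rm o}$, degree 1 | $\mathbf y^{\rm e}$, degree 2 | $\mathbf y^{\rm o}$, degree 3 |
|---|---|---|---|---|
| $M$ even | $M/2$ | $M/2$ | $M(M^2-4)/12$ | $M(M^2-4)/20$ |
| $M$ odd | $1$ | $(M^2-1)/4$ | $(M^2-1)/6$ | $(M^2-1)(M^2-9)/40$ |

Take $\mathbf y=\mathbf y^{\rm o}+\varepsilon\mathbf y^{\rm e}$ with $\varepsilon>0$. Then $\hat y_0$ and $\hat y_2$ are positive and of order $\varepsilon$, while $\hat y_1>0$ and $\hat y_3\ge0$ do not depend on $\varepsilon$. For small $\varepsilon$, all three $A_i$ are positive. Also $J((z-1)^2)\ge\hat y_2^2>0$. So $(z-1)^2$ is a strict spurious minimum and lies in a small trap. The trap persists when the double mode $-1$ is replaced by two distinct nearby modes in the open disc.

*General sizes.* If $Ln\ge F-1$, we can split $k=F-2$ indices so that $|I_1|\le n-1$ and all $|I_l|\le n$. Use the two-tone signal above with length $n_0+2\ge3$. Choose distinct $c_i$ near $0$, so that the weight $|\psi\psi_1|^2$ is close to $1$ and the trap persists. Lemma 2 with $F_0=2$, followed by a small perturbation, gives a regular $F$-tone signal with a trap. ∎

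## References

[1] S. Sahnoun, E.-H. Djermoune, D. Brie, and P. Comon, "A simultaneous sparse approximation method for multidimensional harmonic retrieval," arXiv:1507.02075, 2015.

[2] M. Ferreira Da Costa and Y. Chi, "Local geometry of nonconvex spike deconvolution from low-pass measurements," arXiv:2208.10073, 2022.

[3] M. Kalra, M. Ferreira Da Costa, and K. Lee, "Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection," arXiv:2607.09593, 2026.

[4] A. Fannjiang, W. Li, and W. Liao, "Optimality of Gradient-MUSIC for spectral estimation," arXiv:2504.06842, 2025.

[5] B. Hayes, C. Saitis, and G. Fazekas, "Sinusoidal frequency estimation by gradient descent," arXiv:2210.14476, 2022.

[6] J. Gillard and A. Zhigljavsky, "Analysis of structured low rank approximation as an optimization problem," *Informatica*, vol. 22, no. 4, pp. 489–505, 2011.

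[7] T. Söderström, "On the uniqueness of maximum likelihood identification," *Automatica*, vol. 11, pp. 193–197, 1975.

[8] T. Söderström and P. Stoica, "Some properties of the output error method," *Automatica*, vol. 18, pp. 93–99, 1982.

[9] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *J. Mach. Learn. Res.*, vol. 19, 2018.

[10] Y. Bresler and A. Macovski, "Exact maximum likelihood parameter estimation of superimposed exponential signals in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, no. 5, pp. 1081–1089, 1986.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon, "Optimization by direct search: New perspectives on some classical and modern methods," *SIAM Review*, vol. 45, no. 3, pp. 385–482, 2003.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[13] J. Milnor, *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.
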